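# The Vanishing Discount Limit of Approximate Linear Programs for Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite state MDP, the value of the suitably scaled discounted approximate linear program (ALP) converges to that of the average cost ALP as the discount factor $\alpha$ tends to one. We ask what it converges to for a multiclass queueing network with linear holding costs and a polynomial basis of degree $d$. If the basis spans a Lyapunov function common to all policies, the limit is again the average cost ALP. If some policy can fill the network, which is always the case when idling is allowed, the limit is a different LP, with extra constraints from a discounted fluid problem. At load $\rho$ its value has order $\min\{d,(1-\rho)^{-1}\}$, although the average cost ALP reaches order $(1-\rho)^{-1}$ with quadratics. When idling is allowed, no choice of discount factor avoids this loss: the discounted ALP has value of order $\min\{d,(1-\rho)^{-1},(1-\alpha)^{-1/2}\}$, uniformly in all three parameters.

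## 1 Introduction

Approximate linear programming (ALP) bounds the optimal cost of a Markov decision problem (MDP) by imposing Bellman's inequality on a linear combination of basis functions. Queueing networks are a standard application, and polynomials in the queue lengths are a standard basis. The method has a discounted version and an average cost version. Since the exact problems agree as the discount vanishes, it is natural to treat the two ALPs as interchangeable when the discount factor is near one.

Veatch [17] justifies this for finite state spaces. His Lemma 1 shows that the optimal value of a scaled discounted ALP tends to that of the average cost ALP. He uses this lemma, and a similar one for a Lagrangian form of the LP, to carry discounted error bounds over to average cost. He also notes that for countable state spaces the LP continuity result behind these lemmas would have to be extended.

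This paper asks what the discounted ALP converges to in a queueing network. The answer can be far from the average cost ALP. Consider one queue at load $0.99$ whose server is allowed to idle. The optimal mean queue length is $99$, and the average cost ALP with a quadratic basis returns exactly $99$. As the discount vanishes, the discounted ALP returns $0.99$ with the same basis and $2.97$ with a cubic basis.

Our first contribution is a formula for the limit. Suppose that the fluid model can be driven from the empty state to an open set of states. Then the limit is the value of an average cost ALP with additional constraints: the quadratic part of the differential cost must extend to a polynomial that satisfies Bellman's inequality for a discounted fluid problem. If instead the basis spans a Lyapunov function common to all policies, the finite state result carries over.

Our second contribution is the exact order of the loss. In the first case, polynomials of degree $d$ certify a cost of order at most $d$, however heavily the network is loaded. A degree of order $1/(1-\rho)$ is necessary and sufficient to reach the order that the average cost ALP reaches with quadratics. When idling is allowed, we find the order of the discounted ALP for all degrees, loads and discount factors at once. Forbidding idling does not remove the loss in general. In a nonidling Rybko–Stolyar network, which case occurs depends on which stage of service is slower.

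ALP goes back to Schweitzer and Seidmann [14]. Discounted error bounds are proved by de Farias and Van Roy [4], who apply polynomial bases to queueing networks, and by Desai et al. [5] for a smoothed LP. Average cost bounds from quadratic functions are due to Bertsimas et al. [1] and Kumar and Kumar [10], and Veatch [18] studies richer bases. Fluid approximation of exact value functions is treated in Meyn [12].

Section 2 describes the networks and Section 3 the LPs. The limit is identified in Section 4 and its order is found in Section 5. Section 6 treats the nonidling example, and Section 7 compares the results with earlier ones. Three lemmas are proved in the Appendix.

## 2 Queueing network MDPs

There are $n$ job classes, partitioned into single-server stations. The state is the vector of queue lengths $x\in\mathbb Z^n_+$. Write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm. The cost per period is $g(x)=\sum_i g_ix_i$, with all $g_i>0$.

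An allocation $u\in\{0,1\}^n$ selects at most one class at each station. Let $\mathcal U$ be the set of allocations. At most one event occurs in each period. A class $i$ job arrives with probability $\rho a_i$, and a class $i$ service is completed with probability $u_i\mu_i$. After service the job joins class $j$ with probability $R_{ij}$, and otherwise leaves.

Assume that $\mu_i>0$, that $\sum_i(a_i+\mu_i)\le1$, that $R$ has spectral radius less than one, and that $\nu=(I-R^T)^{-1}a$ is positive. Scale $a$ so that the largest value of $\sum_{i\in\sigma}\nu_i/\mu_i$ over stations $\sigma$ is one. Then $\rho$ is the load. We take $\rho\in[1/2,1)$.

Some stations, possibly none, may be declared nonidling. Let $F_u$ be the set of $y\in\mathbb R^n_+$ that vanish at every nonidling station left idle by $u$. The actions available in state $x$ are
$$\mathcal A(x)=\{u\in\mathcal U: x-u\in F_u\}.$$
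In particular $u\in\mathcal A(u)$, and $u\in\mathcal A(x)$ implies $x\in F_u$.

The transition operator is $(P_uh)(x)=Eh(x+\xi_u)$, where the law of the increment $\xi_u$ depends only on $u$. With $M=\operatorname{diag}(\mu)$, its mean is
$$v_u=(I-R^T)(\rho\nu-Mu).\tag{1}$$
Every vector between $0$ and $\nu$ equals $M\bar u$ for some $\bar u\in\operatorname{conv}\mathcal U$. Hence
$$\operatorname{conv}\{v_u:u\in\mathcal U\}\supseteq\{v:-(1-\rho)\nu\le(I-R^T)^{-1}v\le\rho\nu\}.\tag{2}$$

A *fluid path* is a Lipschitz function $y(t)\in\mathbb R^n_+$ with $\dot y(t)\in\operatorname{conv}\{v_u:y(t)\in F_u\}$ for almost all $t$. A *simplicial cone* is a cone generated by $n$ linearly independent vectors. We will use the following two conditions.

**(F)** There are a simplicial cone $K\subseteq\mathbb R^n_+$ and a constant $\tau$ such that each $y\in K$ is reached from $0$ by a fluid path in time at most $\tau|y|$.

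**(L)** There are a polynomial $W$ of degree at most $d$, nonnegative on $\mathbb Z^n_+$, and a constant $b$ such that $(P_uW-W)(x)\le b-|x|^2$ for all $x$ and all $u\in\mathcal A(x)$.

Condition (F) says that some policy can fill the network. It holds whenever all stations may idle, with $K=\mathbb R^n_+$ and $\tau$ independent of $\rho$, because the right side of (2) contains all sufficiently small $v\ge0$. Condition (L) is a stability condition on all policies, of the kind studied by Kumar and Meyn [11].

Throughout, $C$ is a positive constant that may change from line to line. It depends only on the network data other than $\rho$, on $K$ and $\tau$, and on the weights $c$ introduced below. It never depends on $d$, $\rho$ or $\alpha$. We write $A\asymp B$ for $B/C\le A\le CB$. A constant $C'$ may also depend on $\rho$, $d$ and a fixed LP solution, but not on $x$ or $\alpha$.

By (2) there is a distribution $w$ on $\mathcal U$ with $\sum_uw_uv_u=0$. Expanding a polynomial $h$ about $0$, the linear terms cancel and
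$$\sum_uw_u(P_uh-h)(u)\le C\max_{|x|\le n+1}\|\nabla^2h(x)\|,\tag{3}$$
where the maximum is over real $x$.

We also use the drift theorem of Hajek [8]. Suppose that a nonnegative adapted process $X_t$ has increments bounded by $B$, and conditional mean increment at most $-\eta<0$ whenever $X_t\ge\ell$. Then, for deterministic $X_0$,
$$Ee^{\theta X_t}\le r^te^{\theta X_0}+b_0,\tag{4}$$
where $\theta>0$, $r<1$ and $b_0$ depend only on $B$, $\eta$ and $\ell$.

## 3 Approximate linear programs

Fix state relevance weights $c$, a probability distribution with $c(0)>0$ and a finite exponential moment. The discounted ALP, scaled as in [17], maximizes $(1-\alpha)c^TJ$ over polynomials $J$ of degree at most $d$, subject to $J\le g+\alpha P_uJ$ at all state-action pairs.

Take $\alpha\in[1/2,1)$ and put $\delta=(1-\alpha)/\alpha\in(0,1]$. Substitute $(1-\alpha)J=\lambda+\delta h$ and define
$$S_\delta h(x,u)=g(x)+(P_uh)(x)-h(x)-\delta h(x).$$
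The LP becomes
$$\begin{aligned}\text{ALP}(\alpha)\qquad&\sup_{\lambda,\ \deg h\le d}\ \lambda+\delta c^Th\\&\text{s.t. }\ S_\delta h(x,u)\ge\lambda\quad\text{for all }x\text{ and }u\in\mathcal A(x).\end{aligned}$$
Let $f_d(\alpha)$ be its value. Setting $\delta=0$ gives the average cost program (ALP), with value $\lambda_A(d)$. In both programs $(0,0)$ is feasible, and one may normalize $h(0)=0$.

Let $t_\alpha$ be an independent random time with $\Pr(t_\alpha=t)=(1-\alpha)\alpha^t$. Under a stationary policy with transition matrix $P$, every function $\phi$ of polynomial growth satisfies
$$E_x(P\phi-\phi)(x_{t_\alpha})=\delta\,[E_x\phi(x_{t_\alpha})-\phi(x)].\tag{5}$$
Taking expectations of the constraints at time $t_\alpha$, any feasible solution of ALP($\alpha$) satisfies
$$\lambda+\delta h(x)\le E_xg(x_{t_\alpha}).\tag{6}$$

At a fixed state, the constraint of ALP($\alpha$) tends to that of (ALP). At states of size $1/\delta$ it has a different limit. With $V(y)=\delta^2h(y/\delta)$ and $y=\delta x$,
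$$\delta S_\delta h(x,u)=g(y)+\delta^{-1}E[V(y+\delta\xi_u)-V(y)]-V(y).\tag{7}$$
This suggests keeping both sets of constraints and linking them through the quadratic terms, which the rescaling leaves unchanged. For $d\ge2$, define
$$\begin{aligned}\text{(FALP)}\qquad&\sup_{\lambda,\ \deg h\le2,\ \deg V\le d}\ \lambda\\&\text{s.t. }\ S_0h(x,u)\ge\lambda\quad\text{for all }x\text{ and }u\in\mathcal A(x),\\&\qquad g(y)+v_u\cdot\nabla V(y)-V(y)\ge0\quad\text{for all }u\in\mathcal U\text{ and }y\in F_u,\\&\qquad V(0)=0,\quad\nabla V(0)=0,\quad\nabla^2V(0)=\nabla^2h.\end{aligned}$$
Let $\lambda_F(d)$ be its value. The second set of constraints is Bellman's inequality for the fluid model with discount rate one.

## 4 The vanishing discount limit

We need some bounds on feasible solutions. They are proved in the Appendix.

**Lemma 1** *Fix $\rho$ and $d$.*

*(a) Every feasible solution of ALP($\alpha$) satisfies $\lambda+\delta h(x)\le C|x|+C_\rho$, where $C_\rho$ depends only on the network and $\rho$.*

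*(b) Every feasible solution of (ALP) satisfies $h(x)\le C|x|^2/(1-\rho)+C'(1+|x|)$.*

*(c) Let $\alpha_k\uparrow1$, and let $(\lambda_k,h_k)$ be feasible for ALP($\alpha_k$), with $h_k(0)=0$ and nonnegative objective value. Then $\lambda_k$ and the coefficients of $h_k$ are bounded.*

Choose a sequence as in (c) whose objective values tend to $\limsup_{\alpha\uparrow1}f_d(\alpha)$. After passing to a subsequence,
$$(\lambda_k,h_k)\to(\lambda,h),\qquad S_0h\ge\lambda,\qquad\lambda=\limsup_{\alpha\uparrow1}f_d(\alpha).\tag{8}$$
Thus the upper limit is at most $\lambda_A(d)$ for every network.

**Theorem 1** *If (L) holds, then $\lim_{\alpha\uparrow1}f_d(\alpha)=\lambda_A(d)$.*

**Proof.** Let $(\lambda,h)$ be feasible for (ALP) and let $\varepsilon>0$. By Lemma 1(b), $h(x)\le C'(1+|x|^2)$. Since $W\ge0$,
$$S_\delta(h-\varepsilon W)\ge\lambda+\varepsilon(|x|^2-b)-C'\delta(1+|x|^2).$$
For $C'\delta\le\varepsilon$ this is at least $\lambda-\varepsilon b-\varepsilon$. Also $\delta c^T(h-\varepsilon W)\to0$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\liminf f_d(\alpha)\ge\lambda$. Combine this with (8). ■

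**Theorem 2** *If (F) holds and $d\ge2$, then*
$$\lim_{\alpha\uparrow1}f_d(\alpha)=\lambda_F(d).$$
*Moreover, (FALP) has an optimal solution with $V(y)\le C|y|$ on $\mathbb R^n_+$.*

**Proof.** *Upper bound.* Take the sequence in (8) and set $V_k(y)=\delta_k^2h_k(y/\delta_k)$. For $y\in F_u$, the action $u$ is available in the state $x_k=u+\lfloor y/\delta_k\rfloor$, and $\delta_kx_k\to y$.

We claim that the coefficients of $V_k$ are bounded. If not, divide $V_k$ by its largest absolute coefficient and pass to a subsequence with a limit $V\ne0$. Then $V(0)=0$. Identity (7) at the states $x_k$ gives $v_u\cdot\nabla V\ge V$ on $F_u$. Hence $e^{-t}V(y(t))$ is nondecreasing along fluid paths, and (F) gives $V\ge0$ on $K$. On the other hand, Lemma 1(a) gives
$$V_k(\delta_kx)\le C|\delta_kx|+\delta_k(C_\rho-\lambda_k)\quad\text{for all states }x,\tag{9}$$
so $V\le0$ on $\mathbb R^n_+$. Thus $V$ vanishes on an open set, a contradiction.

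We may therefore assume that $V_k\to V$. The part of $V_k$ of degree $j$ is $\delta_k^{2-j}$ times the part of $h_k$ of degree $j$. Both sequences converge, so $h$ has degree at most two, $V$ has no constant or linear part, and their quadratic parts agree. By (7), $V$ satisfies the fluid constraints, and by (9), $V(y)\le C|y|$. So $(\lambda,h,V)$ is feasible for (FALP), with $\lambda=\limsup f_d(\alpha)$.

*Lower bound.* Now let $(\lambda,h,V)$ be any feasible solution of (FALP) with $h(0)=0$. Put
$$h_\delta(x)=\nabla h(0)\cdot x+\delta^{-2}V(\delta x).$$
The coefficients of $h_\delta$ tend to those of $h$, so $S_\delta h_\delta\to S_0h$ at each state-action pair. Write $t=\delta|x|$. Identity (7), Taylor's theorem and the fluid constraints give
$$S_\delta h_\delta\ge-C'(1+t^d).\tag{10}$$

To absorb this error, use the polynomial $\bar h_\delta(x)=-\eta\delta^{d-2}(\sum_ix_i)^d$. The total queue length rises by at most one per period, so with $\underline g=\min_ig_i$,
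$$S_\delta\bar h_\delta\ge\delta^{-1}\big(\underline g\,t-2^d\eta t^{d-1}+\eta t^d\big)-2^d\eta.$$
The term $2^d\eta t^{d-1}$ is at most $\eta t^d/2$ for $t\ge2^{d+1}$. Fix $\eta>0$ so small that it is at most $\underline g\,t/2$ for $t\le2^{d+1}$. Then
$$S_\delta\bar h_\delta\ge\underline g\,|x|/2+\eta t^d/(2\delta)-2^d\eta.\tag{11}$$

Fix $\varepsilon\in(0,1)$ and let $\tilde h_\delta=(1-\varepsilon)h_\delta+\varepsilon\bar h_\delta$. The map $S_\delta$ is affine. For small $\delta$, (10) and (11) give $S_\delta\tilde h_\delta\ge\varepsilon\underline g\,|x|/2-C'$. This exceeds $|\lambda|$ outside a finite set that does not depend on $\delta$. On that finite set,
$$S_\delta\tilde h_\delta\ge(1-\varepsilon)\lambda-2^d\eta\varepsilon-o(1).$$
Finally, $\delta c^T\tilde h_\delta\to0$. Letting $\varepsilon\to0$ gives $\liminf f_d(\alpha)\ge\lambda$. Hence the limit equals $\lambda_F(d)$, and the solution found in the first part is optimal. ■

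For a single queue and small $d$, the limit can be computed exactly. Let the arrival and service probabilities be $\rho\mu$ and $\mu$, let $g(x)=x$, and allow idling. For quadratic $h$, put $\theta=\rho\mu h''$, $D=\rho\mu(h(1)-h(0))$ and $\kappa=(1-\rho)/\rho$. The constraints of (ALP) for idling and for serving are
$$D+(1+\theta)x\ge\lambda\quad(x\ge0),\qquad1+\theta-\kappa D+(1-\kappa\theta)(x-1)\ge\lambda\quad(x\ge1).$$
They require $-1\le\theta\le1/\kappa$, and the best $\lambda$ is then $\rho(1+\theta)$. Taking $\theta=1/\kappa$ gives $\rho/(1-\rho)$, the optimal average cost.

After dividing $y$ and $V$ by $\rho\mu$, the fluid constraints read
$$t+V'(t)-V(t)\ge0,\qquad t-\kappa V'(t)-V(t)\ge0\qquad(t\ge0),$$
with $V''(0)=\theta$. For $d=2$ they force $\theta\le0$, and $V=0$ is feasible.

For $d=3$, write $V=\theta t^2/2-\beta t^3/6$. The first constraint at $t=3$ gives $\theta\le2$. At $\theta=\beta=2$ the two left sides are $t(t-3)^2/3$ and $t\,[1-2\kappa-(1-\kappa)t+t^2/3]$, and both are nonnegative when $\kappa\le1/3$. Therefore, for $\rho\ge3/4$,
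$$\lim_{\alpha\uparrow1}f_2(\alpha)=\rho,\qquad\lim_{\alpha\uparrow1}f_3(\alpha)=3\rho,\qquad\lambda_A(2)=\frac{\rho}{1-\rho}.$$

## 5 Heavy traffic bounds

By (3), a large value of $\lambda$ requires large second derivatives near the empty state. The next lemma limits these derivatives for a polynomial with the growth that the constraints permit.

**Lemma 2** *Let $K$ be a simplicial cone and $\gamma>0$. There are $\varepsilon,C_0>0$, depending only on $K$ and $\gamma$, with the following property. Let $q$ be a polynomial of degree at most $d$, where $d\ge1$. Suppose that for each $y\in K$ there is a point $y'$ with*
$$|y'-y|\le\varepsilon/d\quad\text{and}\quad|q(y')|\le A\,(|y|+1/d)\,e^{\gamma|y|}.$$
*Then $\|\nabla q(y)\|\le C_0A$ and $\|\nabla^2q(y)\|\le C_0Ad$ whenever $|y|\le\varepsilon/d$.*

The matching lower bound uses a Chebyshev polynomial in the workload of a bottleneck station.

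**Lemma 3** *For every network and every $d\ge2$,*
$$\lambda_A(d)\ge\frac1{C(1-\rho)}\quad\text{and}\quad f_d(\alpha)\ge\frac1C\min\Big\{d,\frac1{1-\rho},\frac1{\sqrt{1-\alpha}}\Big\}.$$

Both lemmas are proved in the Appendix.

**Theorem 3** *Suppose that (F) holds with the same $K$ and $\tau$ for all $\rho\in[\rho_0,1)$. Then, for these $\rho$ and all $d\ge2$,*
$$\lim_{\alpha\uparrow1}f_d(\alpha)\asymp\min\Big\{d,\frac1{1-\rho}\Big\}.$$
*In particular, the ratio of this limit to $\lambda_A(d)$ is at most $Cd(1-\rho)$.*

**Proof.** The lower bound follows from Lemma 3. For the upper bound, take the optimal solution $(\lambda,h,V)$ in Theorem 2. Along a fluid path, the derivative of $e^{-t}V(y(t))$ is at least $-g(y(t))$. A path from $0$ has $|y(t)|\le Ct$, so (F) gives
$$-C|y|^2e^{\tau|y|}\le V(y)\le C|y|\qquad(y\in K).\tag{12}$$
Lemma 2, with $y'=y$ and $\gamma=\tau+1$, yields $\|\nabla^2h\|=\|\nabla^2V(0)\|\le Cd$.

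Letting $y\to0$ along rays in (12) shows that the quadratic part of $h$ is at least $-C|y|^2$ on $K$. By Lemma 1(b) it is at most $C|y|^2/(1-\rho)$ there. Since $K$ has an interior, $\|\nabla^2h\|\le C/(1-\rho)$.

Average the constraints $S_0h(u,u)\ge\lambda$ with the weights $w_u$. By (3), $\lambda\le C(1+\|\nabla^2h\|)$, which proves the upper bound. The last statement follows from Lemma 3. ■

Theorem 3 leaves open the possibility that an intermediate discount factor does better than the limit. When idling is allowed, it cannot do better by more than a constant factor.

**Theorem 4** *If all stations may idle, then for all $d\ge2$ and all $\rho,\alpha\in[1/2,1)$,*
$$f_d(\alpha)\asymp\min\Big\{d,\frac1{1-\rho},\frac1{\sqrt{1-\alpha}}\Big\}.$$

**Proof.** By Lemma 3, only the upper bound is needed. Let $(\lambda,h)$ be feasible for ALP($\alpha$) and put $U=\lambda+\delta h$. The objective value is $c^TU$, which we may assume is nonnegative.

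We use the backpressure rule of Tassiulas and Ephremides [16], shifted by a target $z$ with $z\ge Rz$. By (1), the coefficient of $u_i$ in $(x-z)\cdot v_u$ is $-\mu_i[(I-R)(x-z)]_i$, which is nonnegative when $x_i=0$. Hence
$$\min_{u\in\mathcal A(x)}(x-z)\cdot v_u=\min_{u\in\mathcal U}(x-z)\cdot v_u.\tag{13}$$

*Step 1: an upper bound on $U$.* Use a minimizing action in (13) with $z=0$. The set in (2) contains a ball of radius $(1-\rho)/C$ about $0$, so the mean increment of $\|x\|^2$ is at most $2-(1-\rho)\|x\|/C$. Let $m=E_x\|x_{t_\alpha}\|$. By (5) and Jensen's inequality,
$$\delta(m^2-\|x\|^2)+(1-\rho)m/C\le2.$$
If $m>\|x\|$, this gives both $m\le\|x\|+\sqrt{2/\delta}$ and $m\le C/(1-\rho)$. By (6),
$$U(x)\le E_xg(x_{t_\alpha})\le C|x|+C\min\{(1-\rho)^{-1},\delta^{-1/2}\}.\tag{14}$$

It remains to prove that $c^TU\le Cd$. In view of (14), we may assume that $d\le\varepsilon_1\delta^{-1/2}$, for a constant $\varepsilon_1\le1$ chosen below. Note also that $c^TU\ge0$, $c(0)>0$ and (14) imply $U(0)\ge-C\delta^{-1/2}$.

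*Step 2: a two-sided bound near each point of a cone.* Let $K_1$ be a simplicial cone with generators close to $(I-R)^{-1}\mathbf 1$. Its nonzero elements satisfy $y>0$ and $y\ge Ry$. Choose $\tau_1$ so large that
$$0<(I-R^T)^{-1}v<\nu/2\quad\text{for all }v\in K_1\text{ with }|v|=1/\tau_1.$$
By compactness, there is an $\eta>0$, independent of $\rho$, such that the set in (2) contains the ball of radius $\eta$ about each such $v$.

Given a nonzero $y\in K_1$, let $v=y/(\tau_1|y|)$ and $H=\lfloor\tau_1|y|\rfloor$. Start at $x_0=0$, and at time $t$ use a minimizing action in (13) with $z=tv$. The error $D_t=x_t-tv$ has bounded increments, and
$$E[\|D_{t+1}\|^2\mid x_0,\dots,x_t]\le\|D_t\|^2-2\eta\|D_t\|+C.$$
By Jensen's inequality, $\|D_t\|$ has conditional mean increment at most $-\eta/2$ when $\|D_t\|\ge C/\eta$. So by (4) there is a constant $C_1$ with $\Pr(|x_H-y|\le C_1)\ge1/2$.

The constraints say that $U\le(1-\alpha)g+\alpha P_uU$. Since $|x_t|\le t$, iterating them gives $U(0)\le CH+\alpha^HEU(x_H)$. As $1/\alpha\le e^\delta$,
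$$EU(x_H)\ge-C(H+\delta^{-1/2})e^{\delta H}.$$
Also $U(x_H)\le C(H+\delta^{-1/2})$ on every sample path, by (14). It follows that some state $x$ satisfies
$$|x-y|\le C_1\quad\text{and}\quad|U(x)|\le C(|y|+\delta^{-1/2})e^{\tau_1\delta|y|}.\tag{15}$$
For $y=0$ this holds with $x=0$.

*Step 3: derivatives.* Let $q(y)=\delta U(y/\delta)$, and take $\varepsilon$ from Lemma 2 for the cone $K_1$ and $\gamma=\tau_1$. Choose $\varepsilon_1\le\varepsilon/\max\{C_1,n+1\}$. Then $C_1\delta\le\varepsilon/d$ and $\delta^{1/2}\le1/d$, so (15) is the hypothesis of Lemma 2 with $A=C$. The lemma gives
$$\|\nabla U(x)\|\le C\quad\text{and}\quad\|\nabla^2h(x)\|\le Cd\qquad\text{for }|x|\le\varepsilon/(\delta d).$$
The radius of this ball is at least $(n+1)\delta^{-1/2}$.

The constraint for action $u$ in state $u$ is $U(u)\le g(u)+(P_uh-h)(u)$. By (3), $\sum_uw_uU(u)\le Cd$. The gradient bound then gives $U(x)\le C(d+|x|)$ in the ball. At states outside the ball the same inequality follows from (14). Summing against $c$ completes the proof. ■

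Let $J^*_\alpha$ be the optimal cost-to-go. By (14), and by (6) and Lemma 3 with $d$ large, the exact value $(1-\alpha)c^TJ^*_\alpha$ has order $\min\{(1-\rho)^{-1},(1-\alpha)^{-1/2}\}$. Up to a constant factor, then, the discounted ALP returns the smaller of the true cost and the degree.

## 6 A nonidling network

Consider the symmetric network of Rybko and Stolyar [13], with both stations nonidling. Station I serves classes 1 and 4, and station II serves classes 2 and 3. Jobs arrive at equal rates to the routes $1\to2$ and $3\to4$. Classes 1 and 3 have mean service time $m_1$, and classes 2 and 4 have mean service time $m_2$.

**Theorem 5** *If $m_2<m_1$, then $\lim_{\alpha\uparrow1}f_d(\alpha)=\lambda_A(d)\ge1/(C(1-\rho))$ for all $d\ge4$ and all $\rho$. If $m_2>m_1$, there is a $\rho_0<1$ such that $\lim_{\alpha\uparrow1}f_d(\alpha)\asymp\min\{d,(1-\rho)^{-1}\}$ for all $d\ge2$ and all $\rho\ge\rho_0$.*

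**Proof.** Suppose that $r=m_2/m_1<1$. The station workloads are
$$Y_1=m_1x_1+m_2(x_3+x_4),\qquad Y_2=m_1x_3+m_2(x_1+x_2).$$
Each has mean increment $\rho-1$ when its station works and $\rho$ when it is idle. Let $Q=Y_1^2+Y_2^2-2rY_1Y_2$, so that $Q\ge|x|^2/C$.

If station I is idle, then $x_1=x_4=0$. Hence $Y_1\le rY_2$ and $\partial Q/\partial Y_1\le0$. The same holds symmetrically for station II. Thus, for $u\in\mathcal A(x)$,
$$v_u\cdot\nabla Q(x)\le-2(1-\rho)(1-r)(Y_1+Y_2).$$
The mean increment of $Q^2$ is therefore at most $-|x|^3/C'+C'(1+|x|^2)$. So (L) holds with $W=Q^2$, and Theorem 1 and Lemma 3 apply.

Now suppose that $m_2>m_1$. We verify (F) uniformly in $\rho$. Rescale fluid time so that $m_1+m_2=1$ and both arrival rates are $\rho$. Fix $\rho_0\in(1/(2m_2),1)$ and put $\Delta=1/m_1-1/m_2>0$.

From the point $se_1$, serve classes 1 and 2 at full rate until class 1 empties. Then keep class 1 empty and serve class 2 until it empties. Partial idling of station I is allowed on this second leg, since that station is empty. The path takes time at most $Cs$ and ends at $\beta se_3$, where $\beta=\rho m_2/(1-\rho m_2)$. For $\rho\ge\rho_0$, $\beta$ is at least a constant greater than one.

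Joining scaled copies of this path and its mirror image, backward in time, shows that $se_1$ is reached from $0$ in time at most $Cs$. On the second leg, the ratio $y_3/y_2$ runs from $\rho/\Delta$ to infinity. By scaling, every point $y=(0,y_2,y_3,0)$ with $0<y_2\le\Delta y_3$ is reached in time at most $C|y|$.

Given $y_1\in(0,1/2)$ and $y_4\in(0,\Delta)$, continue for one unit of time with the service fractions
$$\bar u_1=m_1(\rho-y_1),\quad\bar u_4=1-\bar u_1,\quad\bar u_3=m_1(y_4+\bar u_4/m_2),\quad\bar u_2=1-\bar u_3.$$
These lie in $[0,1]$ and keep both stations busy. They bring coordinates 1 and 4 to $y_1$ and $y_4$, and change the other two by at most $1/m_1$. Hence a fixed open box, with $y_2$ large and $y_3$ much larger, is reached in bounded time. By scaling, (F) holds for any simplicial cone generated by points of this box, and Theorem 3 applies. ■

The divergent cycle is the one in [13]. As $\rho\uparrow1$, the threshold $m_1=m_2$ is the virtual station threshold of Dai and Vande Vate [3] for stability of all nonidling policies. In this example, the quality of a bound on the best policy depends on the stability of the worst one.

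## 7 Relation to other bounds

The bounds in [4], [5] and [17] limit the error of an ALP in terms of a best fit error. Convergence rates in the degree, such as those of Korda et al. [9], concern compact state spaces and a fixed discount rate. To our knowledge, Theorems 2–4 are the first results that identify the vanishing discount limit of an ALP for networks, or give the order of its value jointly in degree, load and discount factor. The upper bounds also apply to sum-of-squares versions of the ALP with the same basis, since these have smaller feasible sets.

Theorem 1 extends [17, Lemma 1] to a class of countable state problems, and Theorem 3 shows that some additional hypothesis is needed. The loss also appears in large finite models. Suppose that all stations may idle, arrivals are lost when $|x|=N$, and $c$ is conditioned on $|x|\le N$. Lost arrivals only reduce the drift in Step 1 of Theorem 4, and the proof of Lemma 2 uses its hypothesis only for $|y|\le Cd$. The upper bound in Theorem 4 therefore remains valid whenever $N\ge Cd/(1-\alpha)$.

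Smoothing removes the loss. The LPs in [5] and [17] allow violations $s\ge0$ of the constraints, and either bound or penalize their mean under a distribution $\pi$. A feasible solution $(\lambda,h)$ of (ALP) satisfies $S_\delta h+s\ge\lambda$ with $s=\delta h^+$. By Lemma 1(b), the mean of $s$ is $O(\delta)$ if the second moments of $\pi$ are bounded uniformly in $\alpha$. So with any fixed positive budget, or any fixed penalty, the lower limit of the smoothed value is at least $\lambda_A(d)$. This gives a further reason to use the Lagrangian form, as [17] does.

Conditions (F) and (L) do not cover every nonidling network, and we have not identified the limit when both fail. Our constants depend on the network. The results concern the values of the LPs and do not bound the performance of their greedy policies.

## Appendix: Proof of Lemmas 1–3

**Proof of Lemma 1.** Consider the randomized policy in which each nonempty station chooses among its nonempty classes with probabilities proportional to $\nu_i/\mu_i$. Let $P$ be its transition matrix. The policy is nonidling, and it serves each nonempty class $i$ with probability at least $\nu_i/\mu_i$. The chain is irreducible, because jobs can be routed one at a time to any class or out of the network.

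We smooth a piecewise linear Lyapunov function, an idea used by Down and Meyn [6]. Let $\omega=(I-R^T)^{-1}\mathbf 1$ and $z_i=[(I-R^T)^{-1}x]_i/\omega_i$. By (1), the mean increment of $z_i$ is at most $-(1-\rho)\nu_i/\omega_i$ if $x_i>0$, and at most $\nu_i/\omega_i$ in any case. If $x_i=0$, then
$$\omega_iz_i=\sum_jR_{ji}\omega_jz_j\le(\omega_i-1)\|z\|_\infty.$$
So $z_i\le r_0\|z\|_\infty$, where $r_0=\max_j(1-1/\omega_j)<1$. In particular, for $x\ne0$ the largest $z_i$ belongs to a nonempty class.

Let $\Psi(x)=\|z\|_m$ for an even integer $m$. Then $\Psi(x)\asymp|x|$ uniformly in $m$. The first-order term in the mean increment of $\Psi$ is at most
$$\Big(\frac{\|z\|_\infty}{\|z\|_m}\Big)^{m-1}\Big[-(1-\rho)\min_i\frac{\nu_i}{\omega_i}+r_0^{m-1}\sum_i\frac{\nu_i}{\omega_i}\Big].$$
The first factor is at least $1/n$. Choose $m$, depending on $\rho$, so that the positive term in brackets is at most half the size of the negative term. The Taylor remainder tends to zero as $|x|\to\infty$, so $P\Psi-\Psi\le-(1-\rho)/C$ outside a finite set. Hence (4) holds for $X_t=\Psi(x_t)$, and the chain has a stationary distribution $\pi>0$ with all moments finite.

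(a) Jensen's inequality and (4) give $E_x\Psi(x_t)\le\Psi(x)+C_\rho$ for all $t$. Now apply (6).

(b) We have $P\Psi^2-\Psi^2\le-(1-\rho)|x|/C+C'$. So for a suitable $A=C/(1-\rho)$, the function $\phi=h-A\Psi^2$ satisfies $P\phi-\phi\ge-C'$. Therefore
$$\phi(x)\le C't+E_xh(x_t)\quad\text{for all }t.$$
Choose $t\le C'(1+|x|)$ with $r^te^{\theta\Psi(x)}\le1$. By (4), $E_xh(x_t)\le C'$, which proves (b).

(c) Suppose that the sequence is unbounded. Divide it by its norm and pass to a nonzero limit $(\lambda,h)$. Then $h(0)=0$ and $Ph-h\ge\lambda$. Also $\lambda\ge0$, because the objective values are nonnegative. Integrating against $\pi$ gives $\lambda=0$ and $Ph=h$. Hence $E_\pi(h(x_1)-h(x_0))^2=0$, and irreducibility gives $h=0$, a contradiction. ■

The remaining proofs use Markov's inequality [2]: a polynomial $p$ of degree $k$ on an interval of length $L$ satisfies $\max|p'|\le(2k^2/L)\max|p|$. Its use to bound a polynomial between grid points is due to Ehlich and Zeller [7]. Stengle [15] used it to bound the degree of positivity certificates from below.

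Let $T_k$ be the Chebyshev polynomial and put $\varphi_k(s)=(1-T_k(1-2s))/2$. Then $\varphi_k(0)=0$ and $\varphi_k'(0)=k^2$. Markov's inequality gives
$$0\le\varphi_k(s)\le\min\{1,k^2s\},\qquad\varphi_k'(s)\ge k^2-2k^4s\qquad(0\le s\le1).\tag{16}$$
The roots of $T_k$ and $T_k'$ lie in $[-1,1]$ and are symmetric about zero, and $T_k$ has leading coefficient $2^{k-1}$. Hence
$$|\varphi_k(s)|\le(4s)^k,\qquad|\varphi_k'(s)|\le k(4s)^{k-1}\qquad(s\ge1).\tag{17}$$

**Proof of Lemma 2.** In this proof, constants depend only on $K$ and $\gamma$. A linear change of variables alters only the constants, so assume that $K=\mathbb R^n_+$, $\gamma\ge1$ and $A=1$. Let $\varepsilon=1/(100n\gamma)$ and $L=d/\gamma$. Define the polynomials
$$\chi(t)=\frac{\varphi_d(t/L)}{d^2t/L}\,(1-t/L)^d,\qquad p(y)=q(y)\prod_i\chi(y_i).$$
Then $\chi(0)=1$, and on $[0,L]$, by (16),
$$0\le\chi(t)\le\min\{1,1/(\gamma dt)\}\,e^{-\gamma t}.$$
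Consequently, on the cube $[0,L]^n$,
$$(|y|+1/d)\,e^{\gamma|y|}\prod_i\chi(y_i)\le(n+1)/d.\tag{18}$$

Let $p^*$ be the maximum of $|p|$ on the cube, attained at $y^*$. The degree of $p$ in each variable is at most $3d$. By repeated use of Markov's inequality, each partial derivative of order $j$ is bounded on the cube by $(18\gamma d)^jp^*$.

Move each coordinate of $y^*$ by at most $\varepsilon/d$ to obtain a point $y\in[\varepsilon/d,L-\varepsilon/d]^n$. The corresponding $y'$ lies in the cube, and $|y'-y^*|\le2n\varepsilon/d$. The hypothesis and (18) give $|p(y')|\le C/d$. Therefore
$$p^*\le C/d+36n\gamma\varepsilon\,p^*=C/d+0.36\,p^*,$$
and $p^*\le C/d$.

The Taylor series at $0$ gives $|p(z)|\le p^*e^{18\gamma d|z|}$ for all $z\in\mathbb C^n$. In the same way, $|\chi(z_i)-1|\le e^{18\gamma d|z_i|}-1$. On the polydisc $\max_i|z_i|\le2\varepsilon/d$ we thus have $|\chi(z_i)|\ge1/2$, and so $|q(z)|\le C/d$. Cauchy's estimates on this polydisc give both conclusions. ■

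**Proof of Lemma 3.** Let $\sigma$ be a station with $\sum_{i\in\sigma}\nu_i/\mu_i=1$, and let
$$Y=\sum_{i\in\sigma}[(I-R^T)^{-1}x]_i/\mu_i$$
be its workload. There is a $g_0>0$ with $g(x)\ge g_0Y$. The increment $\zeta$ of $Y$ is bounded by a constant $B$. By (1), its mean $m$ is $\rho$ or $\rho-1$. Arrivals contribute $\rho$ to $E|\zeta|$, so $E\zeta^2\ge1/4$.

The function $h=g_0Y^2/(2(1-\rho))$ has $S_0h\ge g_0/(8(1-\rho))$. This proves the first bound.

For the second, let $k=\lfloor\min\{d-1,(1-\rho)^{-1},\delta^{-1/2}\}\rfloor\ge1$ and $\eta=\min\{g_0,\min_ig_i\}/4$. It suffices to show that $f_d(\alpha)\ge k/C$.

If $k=1$, take $h=\eta Y$. Then $S_\delta h=\eta\rho$ at $x=0$, and $S_\delta h\ge g(x)-\eta-\eta Y\ge\eta$ elsewhere. Since $h\ge0$, we get $f_d(\alpha)\ge\eta/2$.

Suppose that $k\ge2$. Let $\Lambda\ge\max\{128,32B\}$ be a large constant and put $L=\Lambda k$. Define
$$G(s)=\int_0^s\varphi_k-s(32s)^k,\qquad s=\frac{\delta Y}L,\qquad h=\frac{\eta L}{\delta^2}\,G(s).$$
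The degree of $h$ is at most $k+1\le d$. Write $\Theta=(32s)^k$. By Taylor's theorem,
$$S_\delta h\ge g_0Y+\frac\eta\delta\big[mG'(s)-LG(s)\big]+\frac\eta{2L}E\big[\zeta^2G''(\tilde s)\big],\tag{19}$$
where $0\le\tilde s\le\delta(Y+B)/L$.

*First-order term.* We have
$$mG'(s)-LG(s)\ge\Big[m\varphi_k(s)-L\int_0^s\varphi_k\Big]+\Theta\,(Ls-2k).$$
For $s\le1$ the bracket is at least $-2Ls$, by (16) and $(1-\rho)k\le1$. For $s\ge1$ it is at least $-2Ls(4s)^k\ge-Ls\Theta/4$, by (17).

If $s\ge4/\Lambda$, then $2k\le Ls/2$. If $s<4/\Lambda$, then $32s\le1$ and $2k\Theta\le64ks\le Ls/2$. In both cases $\Theta(Ls-2k)\ge Ls(\Theta-1)/2$. Since $Ls/\delta=Y$, the middle term of (19) is at least
$$\eta Y(\Theta/4-3).\tag{20}$$

*Second-order term.* By (16), (17) and $k\ge2$, for all $t\ge0$,
$$G''(t)\ge k^2-2k^4t-65k^2(32t)^{k-1}\ge k^2-Ck^4t\,(1+(32t)^k).$$
Here and below, $C$ does not depend on $\Lambda$. Since $32\tilde s\le32s+1/k$, we have $1+(32\tilde s)^k\le4(1+\Theta)$. Using $\delta k^2\le1$, the last term of (19) is at least
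$$\frac{\eta k}{8\Lambda}-\frac{C\eta}{\Lambda^2}(Y+B)(1+\Theta).$$
If $Y\le B$ then $\Theta\le1$, so in all cases $(Y+B)(1+\Theta)\le2B+2Y(1+\Theta)$. For large $\Lambda$, the last term of (19) is therefore at least
$$\frac{\eta k}{16\Lambda}-\frac{\eta Y(1+\Theta)}4.\tag{21}$$
Substituting (20) and (21) in (19) and using $4\eta\le g_0$ gives $S_\delta h\ge\eta k/(16\Lambda)$.

*Objective value.* By (16) and (17), $G(s)\ge-2s\Theta$, so $\delta h\ge-2\eta Y\Theta$. Choose $\gamma>0$ such that $Ye^{\gamma Y}$ is integrable under $c$. Since $(t/k)^k\le e^t$ for $t\ge0$, we have, for $\Lambda\ge32/\gamma$,
$$\Theta\le\Big(\frac{32}{\gamma\Lambda}\Big)^ke^{\gamma Y}\le\Big(\frac{32}{\gamma\Lambda}\Big)^2e^{\gamma Y}.$$
Thus $\delta c^Th\ge-C\eta/\Lambda^2$. For a sufficiently large constant $\Lambda$, it follows that $f_d(\alpha)\ge\eta k/(32\Lambda)$. ■

## References

[1] D. Bertsimas, I.Ch. Paschalidis, and J.N. Tsitsiklis, *Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance*, Ann. Appl. Probab. **4** (1994), no. 1, 43–75.

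[2] P. Borwein and T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, New York, 1995.

[3] J.G. Dai and J.H. Vande Vate, *The stability of two-station multitype fluid networks*, Oper. Res. **48** (2000), no. 5, 721–744.

[4] D.P. de Farias and B. Van Roy, *The linear programming approach to approximate dynamic programming*, Oper. Res. **51** (2003), no. 6, 850–865.

[5] V.V. Desai, V.F. Farias, and C.C. Moallemi, *Approximate dynamic programming via a smoothed linear program*, Oper. Res. **60** (2012), no. 3, 655–674.

[6] D. Down and S.P. Meyn, *Piecewise linear test functions for stability and instability of queueing networks*, Queueing Systems **27** (1997), 205–226.

[7] H. Ehlich and K. Zeller, *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z. **86** (1964), 41–44.

[8] B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. in Appl. Probab. **14** (1982), no. 3, 502–525.

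[9] M. Korda, D. Henrion, and C.N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett. **100** (2017), 1–5.

[10] S. Kumar and P.R. Kumar, *Performance bounds for queueing networks and scheduling policies*, IEEE Trans. Automat. Control **39** (1994), no. 8, 1600–1611.

[11] P.R. Kumar and S.P. Meyn, *Stability of queueing networks and scheduling policies*, IEEE Trans. Automat. Control **40** (1995), no. 2, 251–260.

[12] S.P. Meyn, *Control techniques for complex networks*, Cambridge University Press, Cambridge, 2008.

[13] A.N. Rybko and A.L. Stolyar, *Ergodicity of stochastic processes describing the operation of open queueing networks*, Problems Inform. Transmission **28** (1992), no. 3, 199–220.

[14] P. Schweitzer and A. Seidmann, *Generalized polynomial approximations in Markovian decision processes*, J. Math. Anal. Appl. **110** (1985), 568–582.

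[15] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity **12** (1996), no. 2, 167–174.

[16] L. Tassiulas and A. Ephremides, *Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks*, IEEE Trans. Automat. Control **37** (1992), no. 12, 1936–1948.

[17] M.H. Veatch, *Approximate linear programming for average cost MDPs*, Math. Oper. Res. **38** (2013), no. 3, 535–544. Numbering refers to the version of June 8, 2011.

[18] M.H. Veatch, *Approximate linear programming for networks: Average cost bounds*, Comput. Oper. Res. **63** (2015), 32–45.
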